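\documentclass[reprint,amsmath,amssymb,pra]{revtex4-1}
\usepackage{amsthm}
\usepackage{hyperref}
\newcommand{\IPC}{\mathrm{IPC}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\fat}{\mathrm{fat}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Sharp Restrictions on Equilibrium Stochastic Reservoir Computers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stochastic reservoir computer on $n$ bits has $2^n$ output signals, one for each bitstring. Polloreno argued that noise leaves only polynomially many of them usable when time and energy are polynomial, and related this restriction to the fluctuation--dissipation theorem. We determine how much of the restriction survives if the limits on time and energy are replaced by thermal equilibrium. Consider a classical reservoir that is read out in equilibrium with $d$ analog inputs and exchanges a bounded amount of energy with them in each step. We prove that its largest possible information processing capacity is $\Theta(2^{n(1-2^{-d})})$. The degradation is thus exponential for every fixed $d$, and each additional input halves the number of bits lost. We also find the optimal capacity at every drive energy. For $d\ge2$, reaching the optimum requires a doubly exponential equilibration time, $\tau=\exp\Theta(2^{n/2})$. For two inputs the optimal capacity is $\Theta(2^{2n/3}(\ln\tau)^{1/6})$ throughout the range from exponential to doubly exponential $\tau$. The fat-shattering dimension of the bounded readouts obeys the same laws.
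\end{abstract}
\maketitle

\section{Introduction}

A reservoir computer drives a fixed physical system with an input and trains only a linear readout. If the system consists of $n$ noisy bits, the readout may use the probabilities of all $M=2^n$ bitstrings, so a small device appears to offer exponentially many features \cite{ehlers}. The information processing capacity (IPC) \cite{dambre,hu,note} counts how many of these features stand out from the noise.

Polloreno \cite{polloreno} argued that the IPC is polynomial in $n$ when time, energy and memory are polynomial. The argument pictures the bitstring probabilities as ``switching signals'', each large on its own range of inputs, and limits their number through the decay of their tails. The same work relates the noise to the fluctuation--dissipation theorem (FDT), and concludes that the exponential feature space is out of reach at long times. We ask how far this conclusion can be pushed. If a reservoir obeys the FDT but has unlimited time and energy, how many switching signals can it have?

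We assume that the reservoir is classical, that it is driven by $d$ analog fields, and that the fields are held fixed until it equilibrates. We also assume that one transition exchanges a bounded amount of energy with each field. The internal energies and the transition graph are arbitrary.

Our first result, Theorem~\ref{thm:main}, gives the optimal capacity for every number of states $M$ and every drive energy $R$. At polynomial energy it is $\Theta(R^{d/2})$, which identifies the polynomial of \cite{polloreno} for these reservoirs. With unlimited energy it is
\begin{equation}\label{eq:headline}
\Theta\big(M^{1-2^{-d}}\big).
\end{equation}
Half of the bits are lost with one input, a quarter with two, and an eighth with three. The exponential degradation therefore needs no limit on time or energy, and an explicit reservoir shows that the exponent cannot be improved.

Our second result, Theorem~\ref{thm:time}, shows that for $d\ge2$ every reservoir attaining \eqref{eq:headline} needs $\exp\Omega(\sqrt M)$ steps to equilibrate, and that this many suffice. With two inputs and $2^{\poly(n)}$ steps, the best exponent is $2/3$ instead of $3/4$. Our third result, Theorem~\ref{thm:fat}, transfers these laws to the fat-shattering dimension.

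\section{Background}

Dambre et al.\ \cite{dambre} introduced the IPC and bounded it by the number of output signals. Hu et al.\ \cite{hu} and Polloreno, Wang and Tezak \cite{note} computed it in the presence of noise. Later work treats the capacity taken up by the noise itself \cite{innovation}, stationary devices \cite{massar}, and noisy quantum processors \cite{baumann,li}. These papers do not determine the largest capacity available to an equilibrium system of a given size.

The closest results concern estimation with finite memory, surveyed in \cite{berg}. Leighton and Rivest \cite{leighton} showed that the best $M$-state machine, in or out of equilibrium, estimates the bias of one coin to accuracy $\Theta(M^{-1/2})$. Jain and Tyagi \cite{jain} studied this loss through discrete exponential families and gave an optimal counter with a Gaussian stationary law. The case $d=1$ of \eqref{eq:headline} is essentially their phenomenon, and our construction is assembled from such counters. The scaling $R^{d/2}$ is also familiar, from universal coding \cite{rissanen} and from the approximation of convex bodies \cite{dudley,bronshtein}. For $d\ge2$ and $R$ of order $M$, however, it gives nothing better than the trivial bound $M$.

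In stochastic thermodynamics, Owen and Horowitz \cite{owen} bound the sensitivity of a steady state by the number of perturbed states. Floyd et al.\ \cite{floyd} bound the complexity of its decision boundaries in terms of the number of driven transitions. To our knowledge, no bound $o(M)$ on the capacity was known for $d\ge2$, and neither the exponents $1-2^{-d}$ nor the dependence on equilibration time has appeared before. Our proofs do not use the theorems of \cite{polloreno}.

Unless stated otherwise, the constants in $O$, $\Omega$ and $\Theta$ depend only on $d$ and, in constructions, on a fixed accuracy parameter. Energies are measured in units of $k_BT$.

\section{Equilibrium Reservoir Computers}

Let $p_x(u)$ be the stationary probability of state $x$ under the input $u\in[0,1]^d$, and let $s_{x,i}$ be the value in that state of the observable conjugate to $u_i$. The static FDT \cite{kubo} says that $\partial\langle f\rangle/\partial u_i=\mathrm{Cov}(f,s_i)$ for every observable $f$. Applying it to indicator functions shows that it is equivalent to
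\begin{equation}\label{eq:gibbs}
p_x(u)=\exp\big(s_x\cdot u-E_x-F(u)\big)
\end{equation}
for some energies $E_x$. Here $F(u)=\ln\sum_x e^{s_x\cdot u-E_x}$, which is convex on all of $\mathbb R^d$.

\begin{definition}\label{def:res}
An \emph{equilibrium reservoir} with $d$ inputs is a family of irreducible, aperiodic transition matrices $P_u$ on a finite set. Each $P_u$ satisfies detailed balance with respect to \eqref{eq:gibbs}, and
\begin{equation}\label{eq:step}
P_u(x,y)>0\quad\Longrightarrow\quad\|s_x-s_y\|_\infty\le1.
\end{equation}
The \emph{drive energy} is $\max_{x,y}\|s_x-s_y\|_\infty$. The \emph{equilibration time} is the least $\tau\ge1$ such that, for every fixed $u$ and every initial state, the law after $\tau$ steps is within $1/4$ of $p(u)$ in total variation.
\end{definition}

Section~\ref{sec:circuits} shows that a bound like \eqref{eq:step} is automatic for stochastic circuits. By \eqref{eq:step} and irreducibility, a reservoir with $M$ states has drive energy at most $M-1$. Freezing some of the inputs gives an equilibrium reservoir with fewer inputs, and increases neither the drive energy nor $\tau$.

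\begin{definition}\cite{hu,polloreno}
For an input measure $\mu$, the single-shot capacity of the full set of output signals is
\begin{equation}
\IPC=\sum_x\frac{\int p_x^2\,d\mu}{\int p_x\,d\mu}.
\end{equation}
\end{definition}

Our upper bounds hold for every $\mu$. In particular, the $d$ fields may be arbitrary functions of some underlying data. Our lower bounds use the uniform measure. We obtain both through the following two notions.

\begin{definition}
The \emph{height} of signal $x$ is $m_x=\max_up_x(u)$, and the \emph{peak sum} is $\Lambda=\sum_xm_x$. A reservoir has $K$ \emph{switching signals with confusion $\delta$} if there are a partition of $[0,1]^d$ into boxes $Q_1,\dots,Q_K$ of equal volume and distinct states $x_1,\dots,x_K$ such that
\begin{equation}
\sum_k\int_{Q_k}p_{x_k}(u)\,du\ge1-\delta .
\end{equation}
\end{definition}

The peak sum is known in universal coding as the Shtarkov sum \cite{shtarkov}.

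\begin{lemma}\label{lem:sandwich}
For every $\mu$, $\IPC\le\Lambda$. If there are $K$ switching signals with confusion $\delta$ and $\mu$ is uniform, then $\IPC\ge(1-\delta)^2K$.
\end{lemma}
\begin{proof}
The first claim follows from $p_x^2\le m_xp_x$. For the second, put $c_k=\int_{Q_k}p_{x_k}$. Two applications of the Cauchy--Schwarz inequality give
\[
\IPC\ge\sum_k\frac{Kc_k^2}{\int p_{x_k}}
\ge\frac{K(\sum_kc_k)^2}{\sum_k\int p_{x_k}}\ge(1-\delta)^2K.\qedhere
\]
\end{proof}

We will use two standard facts about the mixing time of a finite chain with stationary law $p$ \cite[Chs.~7 and 12]{levin}. First, every set $S$ with $p(S)\le1/2$ satisfies the bottleneck bound
\begin{equation}\label{eq:bottleneck}
p(S)\le4\tau\sum_{x\in S,\,y\notin S}p_xP(x,y).
\end{equation}
Second, a lazy reversible chain with spectral gap $\lambda_*$ has
\begin{equation}\label{eq:gap}
\tau\le\big\lceil\lambda_*^{-1}\ln(4/\min\nolimits_xp_x)\big\rceil .
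\end{equation}

\section{Equilibrium Reservoirs Lose a Fixed Fraction of Their Bits}

\subsection{An upper bound from the tails}

We divide the signals into narrow and wide ones. A narrow signal has steep tails, and producing steep tails takes many states. A wide signal is still visible after one input is frozen, so wide signals can be counted by induction on $d$.

Choose a maximizer $u^x$ of $p_x$ on the cube and put $g_x(u)=\ln(m_x/p_x(u))$. This function is convex, is nonnegative on the cube, and vanishes at $u^x$. The \emph{cell} of $x$ is the convex set $\{u\in[0,1]^d:g_x(u)\le1\}$. The \emph{width} $w_x\in(0,1]$ is the maximum of $\|u-u^x\|_\infty$ over the cell. Convexity gives exponential tails: for $u$ in the cube,
\begin{equation}\label{eq:tail}
g_x(u)\ge\frac{\|u-u^x\|_\infty}{w_x}
\quad\text{if }\|u-u^x\|_\infty>w_x .
\end{equation}
By \eqref{eq:gibbs}, any two states satisfy
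\begin{equation}\label{eq:pair}
g_x(u^y)+g_y(u^x)=(s_x-s_y)\cdot(u^x-u^y).
\end{equation}
Finally, if the cells of a set $G$ of states share a point $u$, then
\begin{equation}\label{eq:common}
\sum_{x\in G}m_x\le e\sum_{x\in G}p_x(u)\le e .
\end{equation}

The first lemma uses the device of adding position to slope, as in \cite{dudley,bronshtein}.

\begin{lemma}\label{lem:box}
Let $Y$ be a set of states whose vectors $s_x$ lie in a cube of side $R>0$ and whose maximizers $u^x$ lie in a cube of side $\ell>0$. Then
$\sum_{x\in Y}m_x\le e(1+\sqrt{dR\ell})^d$.
\end{lemma}
\begin{proof}
The points $z_x=\sqrt{\ell/R}\,s_x+\sqrt{R/\ell}\,u^x$ lie in a cube of side $2\sqrt{R\ell}$. Cover it by at most $(1+\sqrt{dR\ell})^d$ cubes of side $2/\sqrt d$. If $z_x$ and $z_y$ lie in the same small cube, then by \eqref{eq:pair}
\[
g_x(u^y)\le(s_x-s_y)\cdot(u^x-u^y)\le\tfrac14\|z_x-z_y\|_2^2\le1 .
\]
By \eqref{eq:common}, each small cube contributes at most $e$.
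\end{proof}

\begin{lemma}\label{lem:narrow}
In an equilibrium reservoir with at most $M$ states, for every $t>0$,
\begin{equation}
\sum_{x:\,w_x<1/t}m_x\le e\Big(1+\frac{2dM}{t}\Big).
\end{equation}
\end{lemma}
\begin{proof}
A tour of a spanning tree of the transition graph visits every state in at most $2M$ steps. By \eqref{eq:step}, the vector $s$ travels an $\ell_1$ distance of at most $2dM$ during the tour. Cut this route into pieces of length $t$ and assign each state to a piece that visits it. We obtain at most $1+2dM/t$ groups, within each of which $\|s_x-s_y\|_1\le t$.

Fix a state $y$ in a group. Let $x$ be a member of that group with $w_x<1/t$, and put $r=\|u^x-u^y\|_\infty$. Equation~\eqref{eq:pair} gives $g_x(u^y)\le tr$. If $r>w_x$, then \eqref{eq:tail} gives $g_x(u^y)\ge r/w_x>tr$, a contradiction. Hence $r\le w_x$ and $g_x(u^y)<1$. The cells of all such $x$ contain $u^y$, so \eqref{eq:common} applies.
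\end{proof}

For a given reservoir, let $\Lambda_i$ be the supremum of the peak sums obtained by freezing any $d-i$ inputs at any values. Thus $\Lambda_0=1$, $\Lambda_d=\Lambda$, and every $\Lambda_i\ge1$.

\begin{lemma}\label{lem:rec}
For $1\le i\le d$, we have $\Lambda_i\le11\,i\sqrt{M\Lambda_{i-1}}$.
\end{lemma}
\begin{proof}
It suffices to treat $i=d$. If $w_x\ge1/t$, the cell of $x$ projects onto an interval of length at least $1/t$ on some axis. Since $p_x\ge m_x/e$ on the cell,
\[
\frac{m_x}{et}\le\sum_{k=1}^d\int_0^1\max_{u:\,u_k=a}p_x(u)\,da .
\]
Summed over all $x$, the right side is at most $d\Lambda_{d-1}$. Adding Lemma~\ref{lem:narrow} gives
\[
\Lambda_d\le edt\Lambda_{d-1}+e+2edM/t .
\]
Take $t=\sqrt{2M/\Lambda_{d-1}}$ and use $e(1+2\sqrt2)<11$.
\end{proof}

\subsection{A reservoir that attains the bound}

One input can be resolved into $t$ levels by a chain of about $t^2$ states. A product of such chains has only $\sqrt M$ signals, however many inputs there are. But only $t$ states of the chain carry a signal, and the others merely connect them. We therefore attach chains for the second input to those $t$ states alone, and continue in the same way. The resulting graph is a comb. The parameter $L$ below adds rungs between its teeth, which will be needed in Section~\ref{sec:time}.

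\begin{lemma}\label{lem:comb}
Let $0<\delta<1$ and $A=\lceil(8d/\delta)^2\rceil$. Let $t_1,\dots,t_d$ and $L$ be positive integers, with $t_2=1$ if $d=1$. There is an equilibrium reservoir with $t_1\cdots t_d$ switching signals of confusion $\delta$ and drive energy $A\max_it_i(t_i-1)$. Its number of states $N$ and equilibration time $\tau$ satisfy
\begin{align}
N&\le1+A\lceil t_2/L\rceil\,t_1(t_1-1)\nonumber\\
&\qquad+A\sum_{i=2}^dt_1\cdots t_i\,(t_i-1),\label{eq:count}\\
\ln\tau&=O\Big(L^2+\sum_{i\ge3}t_i^2+\ln N\Big).\label{eq:combtime}
\end{align}
\end{lemma}
\begin{proof}
\emph{States.} The \emph{nodes} are the integer vectors $j$ with $0\le j_i<t_i$. Give them
\[
s_{j,i}=At_ij_i,\qquad E_j=\frac A2\sum_ij_i(j_i+1).
\]
For $i\ge2$, link the nodes $j$ and $j+e_i$ if $j_k=0$ for all $k>i$. Link $j$ and $j+e_1$ if $j_2$ is a multiple of $L$ and $j_k=0$ for all $k>2$ (always, if $d=1$). Subdivide each link in direction $i$ into $At_i$ edges. The graph is connected, so it has at most one more vertex than it has edges. This gives \eqref{eq:count}.

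On the new \emph{connecting states}, interpolate $s$ and $E$ linearly along the link, and then add $\ln(2N/\delta)$ to $E$.

\emph{Dynamics.} Let $\theta_i=1/(1+e^{-u_i})$. On an edge with $s_y=s_x+e_i$, put
\begin{align*}
P_u(x,y)&=\frac{\theta_i}{4d}\min\{1,e^{E_x-E_y}\},\\
P_u(y,x)&=\frac{1-\theta_i}{4d}\min\{1,e^{E_y-E_x}\}.
\end{align*}
With the remaining probability the chain stays put. Degrees are at most $2d$, so the chain is lazy. It satisfies \eqref{eq:step} and detailed balance, and
\begin{equation}\label{eq:cond}
\begin{split}
p_xP_u(x,y)&=\frac{\min\{\theta_ip_x,(1-\theta_i)p_y\}}{4d}\\
&\ge\frac{\min\{p_x,p_y\}}{16d}.
\end{split}
\end{equation}

\emph{Confusion.} A connecting state has at most $\delta/(2N)$ times the probability of the likelier end of its link. The connecting states therefore have total probability at most $\delta/2$. The probability of node $j$ is proportional to $e^{-V(j)}$, where
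\[
V(j)=\frac A2\sum_i\Big(j_i+\frac12-t_iu_i\Big)^2 .
\]
Raising $j_i$ by one multiplies it by $e^{A(t_iu_i-j_i-1)}$. Put $j_i^*=\min\{\lfloor t_iu_i\rfloor,t_i-1\}$. If $t_iu_i$ is at distance at least $A^{-1/2}$ from the integers, the probability falls by a factor of at least $e^{\sqrt A}$ with each step away from $j_i^*$. Given that the state is a node, $j_i\ne j_i^*$ then has probability at most $2/(e^{\sqrt A}-1)\le2/\sqrt A$. The excluded values of $u_i$ have measure $2/\sqrt A$. For uniform $u$, the state thus differs from $j^*$ with probability at most $\delta/2+4d/\sqrt A\le\delta$. The sets on which $j^*$ is constant are the required boxes.

\emph{Time.} We use the path method of Holley and Stroock \cite{holley}. Fix $u$, and join each state to $j^*$ by the following route.
\begin{enumerate}
\item From a connecting state, go to the likelier end of its link.
\item Lower $j_d,\dots,j_3$ to zero, in this order.
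\item Move $j_2$ to $j_2^*$, and then down to $L\lfloor j_2^*/L\rfloor$.
\item Move $j_1,\dots,j_d$ to $j_1^*,\dots,j_d^*$, in this order.
\end{enumerate}
The first stage does not decrease the probability. Afterwards, the first term of $V$ never increases. The second never exceeds the larger of its initial value and $AL^2/2$, and the $i$th is always at most $At_i^2/2$. Every state on the route from $x$ therefore has probability at least $e^{-H}p_x$, where
\[
H=\frac A2\Big(L^2+\sum_{i\ge3}t_i^2\Big)+\ln\frac{2N}\delta .
\]
Erase loops, so that each route has at most $N$ edges. For any function $f$, the Cauchy--Schwarz inequality along the routes and \eqref{eq:cond} give
\begin{align*}
\mathrm{Var}f&\le\sum_xp_x\big(f(x)-f(j^*)\big)^2\\
&\le16dN^2e^H\sum_{\{y,z\}}p_yP_u(y,z)\big(f(y)-f(z)\big)^2,
\end{align*}
where the last sum runs over edges. Hence $\lambda_*^{-1}\le16dN^2e^H$. Since $t_i\le N$, we also have $\ln(1/\min_xp_x)=O(N^2)$. Now \eqref{eq:gap} gives \eqref{eq:combtime}.
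\end{proof}

\begin{theorem}\label{thm:main}
Let $M\ge2$ and $1\le R\le M$. Among equilibrium reservoirs with $d$ inputs, at most $M$ states and drive energy at most $R$, the supremum of the IPC is
\begin{equation}\label{eq:law}
\Theta\Big(M\min_{0\le j\le d}\big(R^{j/2}/M\big)^{2^{j-d}}\Big).
\end{equation}
The same holds for the peak sum, and for the number of switching signals with any fixed confusion $\delta\in(0,1)$. With no restriction on the drive energy,
\begin{equation}\label{eq:explicit}
\frac{M^{1-2^{-d}}}{4(8d)^{3d}}\le\sup\IPC\le(121d^2M)^{1-2^{-d}} .
\end{equation}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:box} gives $\Lambda_j=O(R^{j/2})$. Lemma~\ref{lem:rec} says that $\Lambda_i/M=O(\sqrt{\Lambda_{i-1}/M})$, and applying it $d-j$ times bounds $\Lambda$ by \eqref{eq:law}. Starting instead from $\Lambda_0=1$ and keeping the constants gives $\Lambda\le(121d^2M)^{1-2^{-d}}$. Lemma~\ref{lem:sandwich} then gives all the upper bounds.

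For the lower bounds, define $\kappa_0=1$ and
\[
r_i=\min\big\{\sqrt R,\sqrt{M/\kappa_{i-1}}\big\},\qquad\kappa_i=\kappa_{i-1}r_i .
\]
By induction $\kappa_i\le M$ and $r_i\ge1$. Since $\kappa_i$ is nondecreasing, the minimum is attained by its first argument up to some index $j$ and by its second argument afterwards. For this $j$ we have $\kappa_d=M(R^{j/2}/M)^{2^{j-d}}$.

Let $c=1/(2Ad)$ and $t_i=\lceil cr_i\rceil$. Since $c\le1/2$ and $r_i\ge1$,
\begin{equation}\label{eq:round}
cr_i\le t_i\le r_i,\qquad t_i(t_i-1)\le cr_i^2 .
\end{equation}
Apply Lemma~\ref{lem:comb} with $L=t_2$. The drive energy is at most $AcR\le R$, and the number of states is at most
\[
1+Ac\sum_i\kappa_{i-1}r_i^2\le1+M/2\le M .
\]
There are at least $c^d\kappa_d$ switching signals, so Lemma~\ref{lem:sandwich} proves \eqref{eq:law}. For \eqref{eq:explicit}, take $R=M$ and $\delta=1/2$. Then $\kappa_d=M^{1-2^{-d}}$ and $c=(8d)^{-3}$.
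\end{proof}

When $M=2^n$ and $R=\poly(n)$, the minimum in \eqref{eq:law} is attained at $j=d$ for large $n$, and the optimal capacity is $\Theta(R^{d/2})$. At the other end, the term $j=1$ shows that attaining \eqref{eq:headline} requires $R=\Omega(M)$.

\section{Optimal Reservoirs Need Doubly Exponential Time}\label{sec:time}

The comb equilibrates slowly. To pass from one tooth to the next, it must return to the spine over an energy barrier of order $t_2^2\approx\sqrt M$. We now show that no other design avoids this cost. The main step is the following lemma, proved in the Appendix.

\begin{lemma}\label{lem:two}
An equilibrium reservoir with two inputs, at most $M$ states ($M\ge2$) and equilibration time at most $\tau$ has
$\Lambda=O\big(M^{2/3}(\ln M\tau)^{1/6}\big)$.
\end{lemma}

\begin{theorem}\label{thm:time}
Let $d\ge2$ and $M\ge2$. Every equilibrium reservoir with $d$ inputs, at most $M$ states and equilibration time at most $\tau$ has
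\begin{equation}\label{eq:timelaw}
\IPC\le\Lambda=O\bigg(M\Big(\frac{\sqrt{\ln M\tau}}{M}\Big)^{2^{2-d}/3}\bigg).
\end{equation}
For every fixed confusion $\delta$ there is a constant $C$ such that this order is attained, by the number of switching signals and hence by the IPC, whenever
\begin{align*}
C\ln M&\le\ln\tau\le\sqrt M&&(d=2),\\
CM^{2/7}&\le\ln\tau\le\sqrt M&&(d\ge3).
\end{align*}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:two} bounds $\Lambda_2$, and $d-2$ applications of Lemma~\ref{lem:rec} give \eqref{eq:timelaw}.

For the construction, put $\lambda=\sqrt{\ln\tau}$ and
\[
r_2=(M/\lambda)^{1/3},\quad r_1=\lambda r_2,\quad r_{i+1}=\sqrt{r_i}\quad(i\ge2).
\]
Then $r_1\cdots r_i=M/r_i$ for $i\ge2$. Also $r_2\ge\lambda\ge1$, because $\lambda\le M^{1/4}$ and $C$ is large. Apply Lemma~\ref{lem:comb} with $L=\lceil c'\lambda\rceil$ and $t_i=\lceil cr_i\rceil$, where $0<c'\le1$ and $c=c'/(4Ad)$. The inequalities \eqref{eq:round} still hold, and $\lceil t_2/L\rceil\le2r_2/(c'\lambda)$. Since $r_1^2r_2/\lambda=M$, the number of states is at most
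\[
1+2A(c/c')M+(d-1)AcM\le1+M/2\le M .
\]
There are at least $c^dM/r_d$ switching signals. This is the order in \eqref{eq:timelaw}, because $\ln M=O(\ln\tau)$.

It remains to check the time. If $d\ge3$, then $t_i^2\le r_2\le M^{2/7}$ for all $i\ge3$. By \eqref{eq:combtime}, the logarithm of the equilibration time is $O(c'^2\lambda^2+\ln M)$ for $d=2$, and $O(c'^2\lambda^2+M^{2/7})$ for $d\ge3$. The implied constants do not depend on $c'$. Choosing $c'$ small and $C$ large makes this at most $\lambda^2=\ln\tau$.
\end{proof}

\begin{corollary}
Fix $d\ge2$. Equilibrium reservoirs on $n$ bits with $\IPC=\Omega(2^{n(1-2^{-d})})$ have $\ln\tau=\Omega(2^{n/2})$, and there are such reservoirs with $\ln\tau=O(2^{n/2})$. If $\tau\le2^{\poly(n)}$, then
\[
\IPC\le\poly(n)\,2^{n(1-\frac43 2^{-d})}.
\]
\end{corollary}
\begin{proof}
The right side of \eqref{eq:timelaw} is $\Omega(M^{1-2^{-d}})$ only if $\ln M\tau=\Omega(\sqrt M)$. Theorem~\ref{thm:time} with $\ln\tau=\sqrt M$ attains this order. The last claim is \eqref{eq:timelaw} with $\ln M\tau\le\poly(n)$.
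\end{proof}

\section{Connections to Learning Theory}

Reference~\cite{polloreno} also measures a reservoir by a fat-shattering dimension. We consider the class of all bounded readouts,
\begin{equation}
\mathcal H=\Big\{u\mapsto\sum_x\omega_xp_x(u):\ 0\le\omega_x\le1\Big\}.
\end{equation}
It contains the acceptance probability of every classifier that sees one sample of the state, however much post-processing that classifier performs.

\begin{definition}\cite{bartlett}
Inputs $u_1,\dots,u_k$ are \emph{$\gamma$-shattered} if there are thresholds $c_1,\dots,c_k$ such that, for every $\epsilon\in\{\pm1\}^k$, some $h\in\mathcal H$ has $\epsilon_i(h(u_i)-c_i)\ge\gamma$ for all $i$. The largest such $k$ is $\fat_\gamma(\mathcal H)$.
\end{definition}

\begin{theorem}\label{thm:fat}
Every reservoir has $\fat_\gamma(\mathcal H)\le\Lambda/(4\gamma^2)$. A reservoir with $K$ switching signals of confusion $\delta$ has $\fat_\gamma(\mathcal H)\ge K/2$ for $0<\gamma\le1/2-2\delta$. Consequently, for fixed $\gamma\in(0,1/2)$, the largest value of $\fat_\gamma(\mathcal H)$ has the order \eqref{eq:law} under an energy constraint, and the order \eqref{eq:timelaw} under a time constraint in the ranges of Theorem~\ref{thm:time}.
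\end{theorem}
\begin{proof}
The upper bound is a standard Rademacher argument. Suppose that $u_1,\dots,u_k$ are $\gamma$-shattered, and average over uniform signs. The thresholds contribute zero on average, so we may replace them by $1/2$. This gives
\begin{align*}
k\gamma&\le\mathbb E\sup_{h\in\mathcal H}\sum_i\epsilon_i\big(h(u_i)-\tfrac12\big)
=\frac12\sum_x\mathbb E\Big|\sum_i\epsilon_ip_x(u_i)\Big|\\
&\le\frac12\sum_x\Big(m_x\sum_ip_x(u_i)\Big)^{1/2}\le\frac12\sqrt{\Lambda k}.
\end{align*}

For the lower bound, Markov's inequality shows that at least $K/2$ of the boxes $Q_k$ contain a point $u_k$ with $p_{x_k}(u_k)\ge1-2\delta$. Given a subset of these points, let $\omega$ be the indicator of the corresponding states. The readout is at least $1-2\delta$ on the subset and at most $2\delta$ on the remaining points. The last claim follows from Theorems~\ref{thm:main} and~\ref{thm:time} with $\delta=(1-2\gamma)/4$.
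\end{proof}

\section{Discussion}

\subsection{Stochastic Circuits}\label{sec:circuits}

Some bound on the step size is necessary. Without \eqref{eq:step}, we could delete the connecting states in Lemma~\ref{lem:comb} and obtain $M$ switching signals from $M$ states.

Such a bound comes for free when the input is encoded in the probabilities of bits. Suppose that input $i$ is supplied as independent bits equal to $1$ with probability $1/(1+e^{-u_i})$. Suppose also that one step reads at most $b$ bits of each input and does not otherwise depend on $u$. Then
\[
P_u(x,y)=\frac{q_{xy}(e^{u_1},\dots,e^{u_d})}{\prod_i(1+e^{u_i})^b},
\]
where $q_{xy}$ has nonnegative coefficients and degree at most $b$ in each variable. For an allowed transition, $\partial\ln q_{xy}/\partial u_i$ lies in $[0,b]$. Detailed balance gives
\[
|s_{y,i}-s_{x,i}|=\Big|\frac{\partial}{\partial u_i}\ln\frac{q_{xy}}{q_{yx}}\Big|\le b .
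\]
The tour in Lemma~\ref{lem:narrow} becomes at most $b$ times longer, so the upper bound in \eqref{eq:explicit} holds with $bM$ in place of $M$. If each step is a circuit of polynomial size, then $b=\poly(n)$ and the exponent is unchanged. The reservoirs of Lemma~\ref{lem:comb} read only one bit per step.

\subsection{Implications for Learning}

Averaging repeated measurements does not remove the loss cheaply. With $S$ shots, the capacity of linear readouts is $\sum_k(1+\beta_k^2/S)^{-1}$, where the $\beta_k^2$ are the noise-to-signal ratios of the eigentasks \cite{hu}. This is at most $S$ times the single-shot capacity. Recovering a constant fraction of the $2^n$ features therefore takes $\Omega(2^{n/2^d})$ shots.

Our bounds depend on the hardware only through its number of states, so they apply equally to the $n$ multilevel elements considered in \cite{polloreno}. What helps is to add independent fields. By \eqref{eq:explicit}, the best reservoir on $n$ bits satisfies
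\[
\log_2\IPC=n-\frac{n}{2^d}\pm O\big(d\log(d+1)\big),
\]
with an absolute implied constant. About $\log_2n$ inputs are thus necessary and sufficient to reduce the loss to polylogarithmically many bits.

\section{Conclusion}

For reservoirs read out in equilibrium, the exponential degradation described in \cite{polloreno} does not depend on limits on time or energy. The FDT makes every output signal log-concave, and bounded steps make narrow signals expensive in states. Together these facts limit the capacity to $O(2^{n(1-2^{-d})})$, and a comb attains the limit. The stronger conclusion that the capacity is polynomial does depend on a resource limit, and Theorem~\ref{thm:main} describes the whole passage between the two regimes.

We have not treated inputs that change before the reservoir equilibrates, steady states that violate the FDT, or quantum reservoirs. For $d\ge3$ and $\ln\tau$ below order $M^{2/7}$, the bound \eqref{eq:timelaw} holds, but we have not determined the optimal capacity.

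\appendix
\section{Two Inputs and Proof of Lemma~\ref{lem:two}}

The idea is as follows. Many short cells on a vertical line force $F$ to bend horizontally there, for a long range of vertical slopes. Fast equilibration requires a state of not too small probability at each of those slopes. By convexity, one state can serve only $O(\sqrt{\ln M\tau})$ separate bends.

Write $u=(a,v)$ and $B=\ln(5M^2\tau)+2$, so that $B=\Theta(\ln M\tau)$. We use $|\cdot|$ for Lebesgue measure.

\emph{Step 1: reduction to one width.} Call $x$ \emph{interior} if $g_x>4$ on the boundary of the square. Each of the four sides freezes one input, so the other states have total height at most $4e^4\Lambda_1=O(\sqrt M)$. For interior $x$, the convex set $\{g_x\le1\}\subset\mathbb R^2$ lies inside the square. Hence \eqref{eq:tail} holds on all of $\mathbb R^2$.

For $w\in\{1,\frac12,\frac14,\dots\}$, let $X_w$ be the set of interior states with $w/2<w_x\le w$ whose width is attained in the first coordinate. We will prove
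\begin{equation}\label{eq:dyadic}
\sum_{x\in X_w}m_x=O\Big(\sqrt{M\sqrt B/w}\Big).
\end{equation}
The same bound then holds for the second coordinate by symmetry. Summing over $w\ge1/t$ and adding Lemma~\ref{lem:narrow} gives
\[
\Lambda=O\Big(\sqrt M+\sqrt{Mt\sqrt B}+M/t\Big).
\]
The choice $t=(M/\sqrt B)^{1/3}$ proves the lemma.

Fix $w$, and let $X_w(a)$ consist of the states of $X_w$ whose cells meet the vertical line through $a$. Each cell projects onto an interval of length at least $w/2$, so
\begin{equation}\label{eq:slice}
\sum_{x\in X_w}m_x\le\frac2w\int_0^1\sum_{x\in X_w(a)}m_x\,da .
\end{equation}
Put $h=6w$. If $x\in X_w(a)$, then $|a-u^x_1|\le w$, and \eqref{eq:tail} gives
\begin{equation}\label{eq:five}
g_x(a\pm h,v)\ge5\quad\text{for all }v .
\end{equation}
For real $\sigma$ and $a$, define
\[
\phi_\sigma(a)=\min_{0\le v\le1}\big(F(a,v)-\sigma v\big).
\]
This is convex in $a$ and jointly continuous. For $a\in[0,1]$, let $J_a=[\partial_vF(a,0),\partial_vF(a,1)]$. Let $\Sigma_a$ be the open set of those $\sigma$ in the interior of $J_a$ for which
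\begin{equation}\label{eq:bend}
\phi_\sigma(a+h)+\phi_\sigma(a-h)-2\phi_\sigma(a)>2 .
\end{equation}

\emph{Step 2: many cells force many bends.} We show that
\begin{equation}\label{eq:line}
\sum_{x\in X_w(a)}m_x\le2e^2\sqrt{2|\Sigma_a|}.
\end{equation}
Fix $a$ and write $f(v)=F(a,v)$. We claim that for every $\sigma\in J_a\setminus\Sigma_a$ there is a point $v_\sigma\in[0,1]$ with
\begin{align}
f(v_\sigma)-\sigma v_\sigma&\le\phi_\sigma(a)+1,\label{eq:i}\\
g_x(a,v_\sigma)&\ge4\quad\text{for all }x\in X_w(a).\label{eq:ii}
\end{align}
At the two ends of $J_a$, take $v_\sigma=0$ and $v_\sigma=1$. These are exact minimizers, and \eqref{eq:ii} holds because $x$ is interior.

For any other such $\sigma$, inequality \eqref{eq:bend} fails. Put $G=F-\sigma v$, let $v_\pm$ minimize $G(a\pm h,\cdot)$ on $[0,1]$, and take $v_\sigma=(v_++v_-)/2$. Then
\begin{align*}
2G(a,v_\sigma)&\le G(a+h,v_+)+G(a-h,v_-)\\
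&\le2\phi_\sigma(a)+2\le2G(a,v_\sigma)+2 .
\end{align*}
This proves \eqref{eq:i}. It also shows that the second difference of $G$ on these three collinear points is at most $2$. The function $g_x$ differs from $G$ by an affine function, so it has the same second difference. Now \eqref{eq:five} gives \eqref{eq:ii}.

For $x\in X_w(a)$, let $v^x$ maximize $p_x(a,\cdot)$ on $[0,1]$ and put $\sigma_x=s_{x,2}$. Then $g_x(a,v^x)\le1$. Hence $0<v^x<1$ and $\sigma_x=f'(v^x)\in J_a$. For $\sigma\in J_a\setminus\Sigma_a$, inequalities \eqref{eq:ii} and \eqref{eq:i} give
\begin{align*}
3&\le g_x(a,v_\sigma)-g_x(a,v^x)\\
&=f(v_\sigma)-f(v^x)-\sigma_x(v_\sigma-v^x)\\
&\le1+(\sigma-\sigma_x)(v_\sigma-v^x).
\end{align*}
Thus
\begin{equation}\label{eq:order}
(\sigma-\sigma_x)(v_\sigma-v^x)\ge2 .
\end{equation}
In particular $\sigma\ne\sigma_x$, so $\sigma_x\in\Sigma_a$.

List, in increasing order, the components $(\alpha_k,\beta_k)$ of $\Sigma_a$ that contain some $\sigma_x$. Let $Y_k$ be the corresponding sets of states. The endpoints of the components lie in $J_a\setminus\Sigma_a$. By \eqref{eq:order}, the interval $I_k=[v_{\alpha_k},v_{\beta_k}]$ contains $v^x$ for all $x\in Y_k$, and $(\beta_k-\alpha_k)|I_k|\ge2$.

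For $x\in Y_{k+1}$, inequality \eqref{eq:order} also gives $v_{\beta_k}<v^x<v_{\alpha_{k+2}}$. Intervals $I_k$ whose indices have the same parity are therefore disjoint, and $\sum_k|I_k|\le2$. Apply Lemma~\ref{lem:box} with the first input frozen at $a$. Since $m_x\le e\,p_x(a,v^x)$,
\begin{align*}
\sum_{x\in Y_k}m_x&\le e^2\Big(1+\sqrt{(\beta_k-\alpha_k)|I_k|}\Big)\\
&\le2e^2\sqrt{(\beta_k-\alpha_k)|I_k|}.
\end{align*}
Summing over $k$ with the Cauchy--Schwarz inequality proves \eqref{eq:line}.

\emph{Step 3: every slope needs a state.} Let $\sigma\in J_a$, and choose $v\in[0,1]$ with $\partial_vF(a,v)=\sigma$. Under $p(a,v)$, the observable $s_2$ has mean $\sigma$ and range at most $M-1$. Each of the events $s_2\le\sigma+1$ and $s_2\ge\sigma-1$ therefore has probability at least $1/M$.

Let $q$ be the probability that $|s_2-\sigma|\le1$. The set $\{s_2\le\sigma\}$ and its complement both have probability at least $1/M-q$. By \eqref{eq:step}, a transition between them must start at a state with $|s_2-\sigma|\le1$. Applying \eqref{eq:bottleneck} to the less likely of the two sets gives $1/M-q\le4\tau q$, so $q\ge1/(5M\tau)$. Hence some state $y$ has
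\[
|s_{y,2}-\sigma|\le1,\qquad p_y(a,v)\ge\frac1{5M^2\tau}.
\]
Consider the convex function of $a'\in\mathbb R$ given by
\begin{align*}
\psi_{y,\sigma}(a')&=\phi_\sigma(a')-s_{y,1}a'+E_y+1\\
&=1+\min_{0\le v'\le1}\big[(s_{y,2}-\sigma)v'-\ln p_y(a',v')\big].
\end{align*}
It is nonnegative, it has the same second differences as $\phi_\sigma$, and $\psi_{y,\sigma}(a)\le B$.

\emph{Step 4: one state serves few bends.} Let $\psi\ge0$ be convex on $\mathbb R$. Let $Z$ be the set of $a\in[0,1]$ with $\psi(a)\le B$ and $\psi(a+h)+\psi(a-h)-2\psi(a)>2$. We claim that $|Z|=O(h\sqrt B)$.

Take a maximal sequence $a_1<\dots<a_r$ in $Z$ with gaps at least $h$. Put
\[
D_k^+=\psi(a_k+h)-\psi(a_k),\quad D_k^-=\psi(a_k)-\psi(a_k-h).
\]
Then $D_k^-+2<D_k^+\le D_{k+1}^-$. Let $k_0$ be the first index with $D_k^+\ge0$, or $r+1$ if there is none. By convexity,
\begin{align*}
\psi(a_{k+1})-\psi(a_k)&\ge D_k^+\ge2(k-k_0)&&(k_0\le k<r),\\
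\psi(a_{k-1})-\psi(a_k)&\ge-D_k^-\ge2(k_0-k)&&(1<k<k_0).
\end{align*}
All the values $\psi(a_k)$ lie in $[0,B]$. Summing the two lines separately gives $r-k_0\le\sqrt B+1$ and $k_0\le\sqrt B+2$. By maximality, $|Z|\le2hr=O(h\sqrt B)$.

\emph{Step 5: counting.} Fix $\sigma$. By Step 3, every $a$ with $\sigma\in\Sigma_a$ lies in the set $Z$ belonging to $\psi_{y,\sigma}$, for some $y$ with $|s_{y,2}-\sigma|\le1$. Each state $y$ satisfies this last condition on an interval of $\sigma$ of length $2$. Step 4 and Fubini's theorem give
\[
\int_0^1|\Sigma_a|\,da=O\big(Mw\sqrt B\big).
\]
Combining this with \eqref{eq:slice}, \eqref{eq:line} and Jensen's inequality,
\[
\sum_{x\in X_w}m_x=O\Big(\frac1w\sqrt{Mw\sqrt B}\Big).
\]
This is \eqref{eq:dyadic}, and the proof is complete.\qed

\begin{thebibliography}{99}
\bibitem{ehlers} P. J. Ehlers, H. I. Nurdin and D. Soh, ``Stochastic reservoir computers,'' arXiv:2405.12382.
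\bibitem{dambre} J. Dambre, D. Verstraeten, B. Schrauwen and S. Massar, ``Information processing capacity of dynamical systems,'' Sci. Rep. \textbf{2}, 514 (2012).
\bibitem{hu} F. Hu et al., ``Tackling sampling noise in physical systems for machine learning applications: Fundamental limits and eigentasks,'' Phys. Rev. X \textbf{13}, 041020 (2023).
\bibitem{note} A. M. Polloreno, R. R. W. Wang and N. A. Tezak, ``A note on noisy reservoir computation,'' arXiv:2302.10862.
\bibitem{polloreno} A. M. Polloreno, ``Restrictions on physical stochastic reservoir computers,'' arXiv:2307.14474.
\bibitem{innovation} A. M. Polloreno, ``Innovation capacity of dynamical learning systems,'' arXiv:2601.07257.
\bibitem{massar} R. Uma Ramachandran and S. Massar, ``Information processing capacity of stationary physical systems: Theory, data-efficient estimation methods, and photonic demonstration,'' arXiv:2605.19152.
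\bibitem{baumann} M. Baumann, J. Stein and C. Linnhoff-Popien, ``The fundamental memory ceiling of noisy quantum reservoirs,'' arXiv:2610.26228.
\bibitem{li} H. J. Li et al., ``Learning capacity of noisy quantum temporal processors,'' arXiv:2612.07737.
\bibitem{berg} T. Berg, O. Ordentlich and O. Shayevitz, ``Statistical inference with limited memory: A survey,'' arXiv:2312.15225.
\bibitem{leighton} F. T. Leighton and R. L. Rivest, ``Estimating a probability using finite memory,'' IEEE Trans. Inf. Theory \textbf{32}, 733 (1986).
\bibitem{jain} A. Jain and H. Tyagi, ``Effective memory shrinkage in estimation,'' in Proc. IEEE Int. Symp. Inf. Theory (2018).
\bibitem{rissanen} J. Rissanen, ``Fisher information and stochastic complexity,'' IEEE Trans. Inf. Theory \textbf{42}, 40 (1996).
\bibitem{dudley} R. M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' J. Approx. Theory \textbf{10}, 227 (1974).
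\bibitem{bronshtein} E. M. Bronshtein and L. D. Ivanov, ``The approximation of convex sets by polyhedra,'' Siberian Math. J. \textbf{16}, 852 (1975).
\bibitem{owen} J. A. Owen and J. M. Horowitz, ``Size limits the sensitivity of kinetic schemes,'' Nat. Commun. \textbf{14}, 1280 (2023).
\bibitem{floyd} C. Floyd, A. R. Dinner, A. Murugan and S. Vaikuntanathan, ``Limits on the computational expressivity of non-equilibrium biophysical processes,'' arXiv:2409.05827.
\bibitem{kubo} R. Kubo, ``The fluctuation-dissipation theorem,'' Rep. Prog. Phys. \textbf{29}, 255 (1966).
\bibitem{shtarkov} Yu. M. Shtarkov, ``Universal sequential coding of single messages,'' Probl. Inf. Transm. \textbf{23}, 175 (1987).
\bibitem{levin} D. A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed. (American Mathematical Society, 2017).
\bibitem{holley} R. Holley and D. Stroock, ``Simulated annealing via Sobolev inequalities,'' Commun. Math. Phys. \textbf{115}, 553 (1988).
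\bibitem{bartlett} P. L. Bartlett, P. M. Long and R. C. Williamson, ``Fat-shattering and the learnability of real-valued functions,'' J. Comput. Syst. Sci. \textbf{52}, 434 (1996).
\end{thebibliography}

\end{document}
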